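# A Short Convergence Proof for Accelerated Distributed Alternating Dual Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

When training data are spread over many machines, a regularized loss can be minimized by alternating local dual updates with a global synchronization. Zheng et al. (2016) proved that the accelerated form of this procedure, Acc-DADM, has a complexity that grows with the square root of the condition number. In this paper, we give a short and self-contained proof of their theorem, for the same algorithm and under the same assumptions. The outer loop is governed by a single number, the discounted sum of the duality gaps of the past stages. This number bounds both the primal sub-optimality and the error of the next dual warm start, so the theorem follows from a one-step scalar recursion. The argument needs neither an estimate sequence nor the exact solutions of the proximal subproblems. It also gives a slightly smaller bound on the number of inner iterations.

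## 1. Introduction

Large training sets are usually split among several machines, and an optimization method then has to balance local computation against communication. *Distributed Alternating Dual Maximization* (DADM) of Zheng et al. (2016) does this in the dual. Each machine improves a mini-batch of its own dual variables, after which the machines agree on a common primal vector. The iteration count of DADM is linear in the condition number. Its accelerated version, Acc-DADM, runs DADM on a sequence of more strongly regularized problems and reduces this dependence to a square root.

The guarantee for Acc-DADM (Zheng et al., 2016, Theorem 11) is the main result of that work. Its proof rests on five propositions about distributed duality, a convergence theorem for DADM, and three further lemmas. These lemmas build a quadratic lower bound from an approximate proximal point, combine such bounds into an estimate sequence, and control the warm start through three past iterates.

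We show that much less is needed. Our contributions are the following.

**One lemma for the outer loop** Let $\epsilon_t$ be the duality gap at the end of stage $t$, and let $B_t=(1-\eta)B_{t-1}+\epsilon_t$, where $\eta$ is the rate parameter of the algorithm. We prove that the primal sub-optimality is at most $B_t$, and that the next stage starts with dual sub-optimality at most $4B_t$. Both bounds come from one potential, whose three terms match the three parts of the movement of the proximal center.

**One lower model throughout** A dual iterate defines a strongly convex lower model of the objective, and the primal iterate minimizes this model exactly. Updating dual variables adds an affine function to the model, and so does moving the proximal center. The same elementary inequality therefore handles the local step and the warm start. Local primal problems and strong duality are not used.

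**The full theorem** We allow vector-valued losses, two regularizers, unbalanced partitions, arbitrary mini-batch sizes, and every local solver admitted by the original analysis. We treat both a fixed inner budget and the stopping rule based on the duality gap. The coefficient $5/2$ of a logarithmic term in the original inner bound becomes $1/2$ and $3/2$, respectively.

Section 2 reviews earlier work and Section 3 collects the facts we use. Sections 4 and 5 describe the problem and DADM. Sections 6 and 7 state the results without and with acceleration. All proofs are in Section 8, and Section 9 concludes.

## 2. Related Work

DADM belongs to a line of distributed dual methods that includes DisDCA (Yang, 2013), CoCoA (Jaggi et al., 2014) and CoCoA$^+$ (Ma et al., 2017). Our treatment of the inner loop condenses the SDCA argument of Shalev-Shwartz and Zhang (2013, 2014), in the mini-batch form of Zheng et al. (2016). The key idea, that the expected dual increase dominates a fraction of the duality gap, is due to Shalev-Shwartz and Zhang. The description of such methods through lower models appears in the MISO-Prox algorithm of Lin et al. (2015).

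The outer loop is an inexact version of the accelerated proximal point method of Güler (1992). It was analyzed with estimate sequences by Shalev-Shwartz and Zhang (2014), Frostig et al. (2015) and Lin et al. (2015). Frostig et al. also use their estimate sequence to control the initial error of a primal inner solver. Lin et al. (2018) gave a simpler Lyapunov analysis. Barré et al. (2021) gave another, for a different update and a broad class of errors. The potentials in such proofs are of the kind used for accelerated proximal gradient methods (Tseng, 2008; Beck and Teboulle, 2009; Chambolle and Pock, 2016). From that literature we borrow the device of testing a three-point inequality at a convex combination of the current iterate and the optimum.

The closest work is that of Kulunchakov and Mairal (2019). They observe that an exactly minimized surrogate avoids the amplification of errors, and that solvers such as SDCA supply surrogates. Their Proposition 1 bounds the sub-optimality by a discounted sum of errors. The first half of our Lemma 6 is a bound of this type for the momentum of Acc-DADM, and we prove it directly. Their warm-start estimate for Catalyst (Proposition 5) is a separate result. Like that of Zheng et al., it passes through the distances of three past iterates to the optimum, and converting these distances to function values costs a factor $\kappa/\lambda$ in our notation.

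Our simplification over these analyses is to keep the proximal term in the potential and to read the dual warm-start bound off that same potential. The proximal term is known to be useful for absorbing relative errors (Monteiro and Svaiter, 2013). Here it pays for the movement of the center. The warm-start estimate then refers only to the current value of the potential and has an absolute constant.

## 3. Preliminaries

All functions are closed, proper and convex. We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm.

The **conjugate** of $f$ is $f^*(b)=\sup_a[b^\top a-f(a)]$. The **Fenchel–Young inequality** states that $f(a)+f^*(b)\ge b^\top a$, with equality exactly when $b\in\partial f(a)$.

A function $F$ is **$c$-strongly convex** if, for all $a,b$ and $s\in[0,1]$,

$$F((1-s)a+sb)\le(1-s)F(a)+sF(b)-\frac c2s(1-s)\|a-b\|^2. \tag{1}$$

For $c>0$, such a function has a unique minimizer $w$, and

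$$F(x)\ge F(w)+\frac c2\|x-w\|^2\quad\text{for all }x. \tag{2}$$

Adding to (2) an affine function $A$ with gradient $p$, and minimizing both sides, gives

$$\min(F+A)\ge F(w)+A(w)-\frac{\|p\|^2}{2c}. \tag{3}$$

A function $f$ is **$(1/\gamma)$-smooth** if it has a $(1/\gamma)$-Lipschitz gradient. We use the standard fact that this holds if and only if $f^*$ is $\gamma$-strongly convex.

## 4. Distributed Primal and Dual Formulations

The problem is to minimize

$$P(w):=\sum_{i=1}^n\phi_i(X_i^\top w)+\lambda n g(w)+h(w),\qquad w\in\mathbb R^d,$$

where $\lambda>0$, the function $g$ is 1-strongly convex, $h$ is convex, and $X_i\in\mathbb R^{d\times q}$ satisfies $\|X_i\|^2\le R$. Except in Corollary 5, each $\phi_i$ is $(1/\gamma)$-smooth. The indices are partitioned into sets $S_1,\dots,S_m$ of sizes $n_1,\dots,n_m$, one for each machine. Let $w^*$ be the minimizer of $P$ and let $P^*=P(w^*)$.

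Fix $\kappa\ge0$. To shorten formulas, we set

$$\sigma:=\lambda+\kappa,\qquad |x|^2:=\frac n2\|x\|^2 .$$

Stage $t$ of the accelerated method has a center $y_{t-1}$ and the objective

$$P_t(x):=P(x)+\kappa|x-y_{t-1}|^2 .$$

This is $P$ with $g$ replaced by $g_t:=g+\frac{\kappa}{2\lambda}\|\cdot-y_{t-1}\|^2$.

A **state** is a pair $(\alpha,\rho)$ with $\alpha_1,\dots,\alpha_n\in\mathbb R^q$ and $\rho\in\mathbb R^d$, such that all $\phi_i^*(-\alpha_i)$ and $h^*(\rho)$ are finite. Its **model** is

$$J_t(x;\alpha,\rho):=-\sum_{i=1}^n\left[\phi_i^*(-\alpha_i)+\alpha_i^\top X_i^\top x\right]+\lambda n g_t(x)+\rho^\top x-h^*(\rho).$$

The model is $\sigma n$-strongly convex in $x$, and $J_t\le P_t$ by the Fenchel–Young inequality. Put $\tilde v:=(\sum_iX_i\alpha_i-\rho)/(\lambda n)$. The model is minimized at the **primal point** $w=\nabla g_t^*(\tilde v)$, and its minimum is the **dual value**

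$$D_t(\alpha,\rho)=-\sum_{i=1}^n\phi_i^*(-\alpha_i)-\lambda n g_t^*(\tilde v)-h^*(\rho)\ \le\ \min P_t. \tag{4}$$

We write $D$ for the same expression with $g$ in place of $g_t$.

We call a state **synchronized** if $\rho\in\partial h(w)$. In that case $h(w)=\rho^\top w-h^*(\rho)$, so the **duality gap** is

$$P_t(w)-D_t(\alpha,\rho)=\sum_{i=1}^nG_i(\alpha_i),\qquad G_i(a):=\phi_i(X_i^\top w)+\phi_i^*(-a)+a^\top X_i^\top w. \tag{5}$$

For any state, synchronized or not, $G_i$ is nonnegative and $\gamma$-strongly convex, and it vanishes at $u_i:=-\nabla\phi_i(X_i^\top w)$.

Zheng et al. (2016) keep one multiplier $\beta_\ell$ for each machine. At initialization and after every global step, these multipliers satisfy $\beta_\ell=\sum_{i\in S_\ell}X_i\alpha_i-\lambda n_\ell\tilde v$ with $\rho=\sum_\ell\beta_\ell$, and their dual objective then equals (4). Recording only $\rho$ is therefore just a change of notation.

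## 5. Distributed Alternating Dual Maximization

Given a state and a mini-batch $Q_\ell\subseteq S_\ell$ of size $M_\ell\ge1$, machine $\ell$ works on the local objective

$$\tilde D_\ell(\Delta\alpha):=-\sum_{i\in Q_\ell}\phi_i^*(-\alpha_i-\Delta\alpha_i)-\lambda n_\ell\, g_t^*\!\left(\tilde v+\frac{\sum_{i\in Q_\ell}X_i\Delta\alpha_i}{\lambda n_\ell}\right). \tag{6}$$

As in the original analysis, the local solver only has to do as well as the reference update

$$\Delta\tilde\alpha_i:=s_\ell(u_i-\alpha_i),\qquad s_\ell:=\frac{\gamma\sigma n_\ell}{\gamma\sigma n_\ell+M_\ell R}. \tag{7}$$

---

**Algorithm 1** One iteration of DADM on $P_t$, from the state $(\alpha,\rho)$

**Local step.** Each machine $\ell$ draws a fresh, uniformly random $Q_\ell\subseteq S_\ell$ of size $M_\ell$ and finds $\Delta\alpha$ with $\tilde D_\ell(\Delta\alpha)\ge\tilde D_\ell(\Delta\tilde\alpha)$. Set $\alpha_i^+=\alpha_i+\Delta\alpha_i$ for the sampled indices and $\alpha_i^+=\alpha_i$ for the others.

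**Global step.** Compute the minimizer $w^+$ of $\lambda ng_t(x)+h(x)-x^\top\sum_iX_i\alpha_i^+$, together with $\rho^+\in\partial h(w^+)$ such that $\sum_iX_i\alpha_i^+-\rho^+\in\lambda n\,\partial g_t(w^+)$.

---

The vector $\rho^+$ exists by the subdifferential sum rule, for instance whenever $g$ or $h$ is finite everywhere. Otherwise we assume its existence, as the original method does. The conditions on $\rho^+$ say that $(\alpha^+,\rho^+)$ is a synchronized state with primal point $w^+$.

## 6. Convergence Analysis

The speed of the inner loop is determined by

$$\chi:=\frac{R}{\gamma(\lambda+\kappa)}+\max_\ell\frac{n_\ell}{M_\ell}\ \ge\ 1 .$$

**Theorem 1** *Run DADM on $P_t$ from a state $(\alpha,\rho)$, and let $\delta:=\min P_t-D_t(\alpha,\rho)$. The duality gap $\epsilon^{(k)}$ after $k\ge1$ iterations satisfies*

$$\mathbb E[\epsilon^{(k)}]\le\chi\,e^{-(k-1)/\chi}\,\delta .$$

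*If the initial state is synchronized, then $k-1$ can be replaced by $k$.*

**Remark 2** *The synchronized case with $\kappa=0$ is the bound of Theorem 6 in Zheng et al. (2016). We need the general case because, when $h\ne0$, moving the center can destroy synchronization.*

## 7. Acceleration

Let $\epsilon_0:=P(0)-D(0,0)$. We assume that it is finite, since the parameters of the algorithm are otherwise undefined.

---

**Algorithm 2** Acc-DADM (Zheng et al., 2016)

**Parameters:** $\kappa\ge0$, $\ \eta=\sqrt{\lambda/(\lambda+2\kappa)}$, $\ \nu=(1-\eta)/(1+\eta)$.

**Initialize:** $w_0=y_0=0$, $\ (\alpha,\rho)=(0,0)$, $\ \xi_0=(1+\eta^{-2})\epsilon_0$.

**For** $t=1,\dots,T_{\rm outer}$:

1. Run DADM on $P_t$ from the current state, for at least one iteration, with target gap $\tau_t:=\eta\xi_{t-1}/(2+2\eta^{-2})$. Let $w_t$ and $\epsilon_t$ be the final primal point and duality gap.
2. Set $y_t=w_t+\nu(w_t-w_{t-1})$ and $\xi_t=(1-\eta/2)\xi_{t-1}$.

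**Return** $w_{T_{\rm outer}}$.

---

### 7.1 Smooth losses

A stage can be ended by an iteration budget or by the target gap. The main theorem covers both.

**Theorem 3** *Under the assumptions of Sections 4 and 5, let $\epsilon>0$ and*

$$T_{\rm outer}\ge\frac2\eta\log\frac{\xi_0}{\epsilon}=\sqrt{\frac{4(\lambda+2\kappa)}{\lambda}}\left(\log\frac{2\lambda+2\kappa}{\lambda}+\log\frac{P(0)-D(0,0)}{\epsilon}\right).$$

*(a) Suppose that each stage ends after $T_{\rm inner}$ iterations, or optionally at an earlier iteration that meets its target gap, where*

$$T_{\rm inner}\ge\chi\left(\log\chi+4+\frac12\log\frac{\lambda+2\kappa}{\lambda}\right).$$

*Then $\mathbb E[P(w_{T_{\rm outer}})]-P^*\le\epsilon$.*

*(b) Suppose that $\epsilon_0>0$ and each stage runs until it meets its target gap. Then $P(w_{T_{\rm outer}})-P^*\le\epsilon$ almost surely, and the expected number of iterations in each stage is at most*

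$$\chi\left(\log\chi+6+\frac32\log\frac{\lambda+2\kappa}{\lambda}\right).$$

*In particular, if $n_\ell=n/m$ and $M_\ell=b$ for all $\ell$, then the number of vector computations needed on each machine (in expectation, in case (b)) is*

$$\tilde O\left(\left(1+\sqrt{\frac{\kappa+\lambda}{\lambda}}\right)\left(\frac{R}{\gamma(\lambda+\kappa)}+\frac{n}{mb}\right)b\right).$$

**Remark 4** *Theorem 11 of Zheng et al. (2016) asks for $1+\frac2\eta\log\frac{\xi_0}\epsilon$ stages and $\chi\left(\log\chi+7+\frac52\log\frac{\lambda+2\kappa}\lambda\right)$ inner iterations, so it follows from Theorem 3. When $mR/(\gamma n)\ge\lambda$, the choice $\kappa=mR/(\gamma n)-\lambda$ and $b=1$ gives their accelerated complexity $\tilde O\big(\sqrt{Rn/(\gamma\lambda m)}\big)$.*

### 7.2 Non-smooth, Lipschitz losses

The extension to Lipschitz losses (Zheng et al., 2016, Corollary 13) follows by the usual smoothing (Nesterov, 2005).

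**Corollary 5** *Let each $\phi_i$ be $L$-Lipschitz. Put $\gamma=\epsilon/L^2$, and define $\hat\phi_i$ by $\hat\phi_i^*=\phi_i^*+\frac\gamma2\|\cdot\|^2$. Run Algorithm 2 with the losses $\hat\phi_i$, using the iteration counts of Theorem 3 for accuracy $n\epsilon/2$. Then its output $w$ satisfies $\mathbb E[P(w)-P^*]/n\le\epsilon$.*

## 8. Proofs

We first treat one call of DADM, then the outer loop, and finally the smoothing.

### 8.1 Proof of Theorem 1

**Proof** Consider one iteration from a state $(\alpha,\rho)$ with primal point $w$. On machine $\ell$, let $p=\sum_{i\in Q_\ell}X_i\Delta\tilde\alpha_i$. The Cauchy–Schwarz inequality gives $\|p\|^2\le s_\ell^2M_\ell R\sum_{i\in Q_\ell}\|u_i-\alpha_i\|^2$.

The function $F(x)=\lambda n_\ell(g_t(x)-\tilde v^\top x)$ is $\sigma n_\ell$-strongly convex and is minimized at $w$. Applying (3) to $F$ and $A(x)=-p^\top x$, and then (1) to each $G_i$, we get

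$$\begin{aligned}
\tilde D_\ell(\Delta\tilde\alpha)-\tilde D_\ell(0)
&\ge\sum_{i\in Q_\ell}\left[G_i(\alpha_i)-G_i(\alpha_i+\Delta\tilde\alpha_i)\right]-\frac{\|p\|^2}{2\sigma n_\ell}\\
&\ge s_\ell\sum_{i\in Q_\ell}G_i(\alpha_i)+\frac{s_\ell}2\left(\gamma(1-s_\ell)-\frac{s_\ell M_\ell R}{\sigma n_\ell}\right)\sum_{i\in Q_\ell}\|u_i-\alpha_i\|^2 .
\end{aligned}$$

The last term is zero by (7).

The vector $\tilde v$ of the state $(\alpha^+,\rho)$ is the average, with weights $n_\ell/n$, of the arguments of $g_t^*$ in (6). By convexity of $g_t^*$, the increase $D_t(\alpha^+,\rho)-D_t(\alpha,\rho)$ is thus at least the sum of the local increases $\tilde D_\ell(\Delta\alpha)-\tilde D_\ell(0)$. The global step cannot lower the dual value, because $\rho^+\in\partial h(w^+)$ gives

$$D_t(\alpha^+,\rho^+)=J_t(w^+;\alpha^+,\rho^+)\ge J_t(w^+;\alpha^+,\rho)\ge D_t(\alpha^+,\rho).$$

Hence

$$D_t(\alpha^+,\rho^+)-D_t(\alpha,\rho)\ge\sum_{\ell=1}^m s_\ell\sum_{i\in Q_\ell}G_i(\alpha_i)\ge0. \tag{8}$$

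Let $d_k\ge0$ be the expectation of $\min P_t-D_t$ after $k$ iterations. By (8), $d_1\le d_0=\delta$. For $k\ge1$ the state is synchronized, so (5) applies. An index in $S_\ell$ is sampled with probability $M_\ell/n_\ell$, and $s_\ell M_\ell/n_\ell\ge1/\chi$. Taking expectations in (8) therefore yields

$$\chi(d_k-d_{k+1})\ge\mathbb E[\epsilon^{(k)}]\ge d_k .$$

It follows that $d_{k+1}\le(1-1/\chi)d_k$ and $\mathbb E[\epsilon^{(k)}]\le\chi d_k\le\chi e^{-(k-1)/\chi}\delta$. If the initial state is synchronized, the same recursion also holds for $k=0$. ■

### 8.2 Proof of Theorem 3

Let $\delta_t$ be the value of $\min P_t-D_t$ at the start of stage $t$, and define

$$B_0:=\xi_0,\qquad B_t:=(1-\eta)B_{t-1}+\epsilon_t .$$

The next lemma holds on every sample path, however accurately the stages are solved.

**Lemma 6** *For every $t\ge0$, we have $P(w_t)-P^*\le B_t$ and $\delta_{t+1}\le4B_t$.*

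**Proof** Put $w_{-1}=y_{-1}=0$, $\ a_t=w_t-w^*$ and $r_t=a_t-(1-\eta)a_{t-1}$. The momentum rule reads

$$y_t=w_t+\frac{r_t-\eta a_t}{1+\eta}. \tag{9}$$

The choice of $\eta$ ensures $\eta^2\sigma\le\lambda$, or equivalently $\kappa\le(1-\eta^2)\sigma$. Together with (2), this gives

$$\sigma|\eta a_t|^2\le\lambda|a_t|^2\le P(w_t)-P^*. \tag{10}$$

Both claims will follow from the potential

$$\Psi_t:=\big(P(w_t)-P^*\big)+\kappa|w_t-y_{t-1}|^2+\sigma|r_t|^2 .$$

*The potential is at most $B_t$.* Since $r_0=\eta a_0$, inequality (10) gives $\Psi_0\le2(P(0)-P^*)\le2\epsilon_0\le B_0$.

For the induction step, take $x=(1-\eta)w_t+\eta w^*$, so that $w_{t+1}-x=r_{t+1}$. The final model of stage $t+1$ lies below $P_{t+1}$ and attains its minimum $P_{t+1}(w_{t+1})-\epsilon_{t+1}$ at $w_{t+1}$. Applying (2) to this model at $x$ gives

$$\Psi_{t+1}\le\epsilon_{t+1}+\big(P(x)-P^*\big)+\kappa|y_t-x|^2 .$$

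By (9), $y_t-x=\frac1{1+\eta}r_t+\frac\eta{1+\eta}(\eta a_t)$. Inequality (1) for $P$ and the convexity of $|\cdot|^2$ now give

$$\begin{aligned}
P(x)-P^*&\le(1-\eta)\left(P(w_t)-P^*-\eta\lambda|a_t|^2\right),\\
\kappa|y_t-x|^2&\le\frac{\kappa}{1+\eta}\left(|r_t|^2+\eta|\eta a_t|^2\right)\le(1-\eta)\left(\sigma|r_t|^2+\eta\lambda|a_t|^2\right).
\end{aligned}$$

The terms in $|a_t|^2$ cancel, and we obtain $\Psi_{t+1}\le(1-\eta)\Psi_t+\epsilon_{t+1}$. Thus $\Psi_t\le B_t$ for all $t$, which proves the first claim.

*The potential bounds the warm start.* Since $P_1(0)=P(0)$ and $g_1\ge g$, we have $\delta_1\le\epsilon_0\le B_0$.

For $t\ge1$, the initial model of stage $t+1$ is the final model of stage $t$ plus $\kappa|\cdot-y_t|^2-\kappa|\cdot-y_{t-1}|^2$. This function is affine, with gradient $\kappa n(y_{t-1}-y_t)$. By (3), stage $t+1$ starts with a dual value of at least

$$P_{t+1}(w_t)-\epsilon_t-\frac{\kappa^2}{\sigma}|y_t-y_{t-1}|^2 .$$

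Using $\kappa\le\sigma$, (9) and (10), we conclude that

$$\begin{aligned}
\delta_{t+1}&\le\epsilon_t+\kappa|y_t-y_{t-1}|^2\\
&\le\epsilon_t+3\kappa\left(|\eta a_t|^2+|w_t-y_{t-1}|^2+|r_t|^2\right)\le\epsilon_t+3\Psi_t\le4B_t .
\end{aligned}$$

■

**Proof of Theorem 3.** We have $\xi_{T_{\rm outer}}\le e^{-\eta T_{\rm outer}/2}\xi_0\le\epsilon$. By Lemma 6, the accuracy claims follow once we show $\mathbb E[B_t]\le\xi_t$ in case (a) and $B_t\le\xi_t$ in case (b). We use induction, starting from $B_0=\xi_0$, together with

$$\tfrac14\eta^3\xi_{t-1}\le\tau_t\le\tfrac14\eta\,\xi_{t-1}.$$

(a) The budget ensures $\chi e^{-(T_{\rm inner}-1)/\chi}\le e^{-3}\eta\le\eta/16$. Whether or not the stage stops early, $\epsilon_t$ is at most $\tau_t$ plus the gap that the full run of $T_{\rm inner}$ iterations would produce. Theorem 1, applied conditionally on the earlier stages, and Lemma 6 give

$$\mathbb E[\epsilon_t]\le\tau_t+\frac\eta{16}\cdot4\,\mathbb E[B_{t-1}]\le\frac\eta2\xi_{t-1}.$$

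Therefore $\mathbb E[B_t]\le(1-\eta)\xi_{t-1}+\frac\eta2\xi_{t-1}=\xi_t$.

(b) Let $N$ be the number of iterations of stage $t$, and put $C=16\chi\eta^{-3}$. Since $\delta_t\le4\xi_{t-1}$, Markov's inequality and Theorem 1 give

$$\Pr(N>k)\le\mathbb E[\epsilon^{(k)}]/\tau_t\le Ce^{-(k-1)/\chi}\qquad(k\ge1).$$

Summing the tail probabilities,

$$\mathbb E[N]\le2+\int_0^\infty\min\{1,Ce^{-z/\chi}\}\,dz=2+\chi(1+\log C)\le\chi\left(\log\chi+6+3\log\frac1\eta\right).$$

This is the stated bound. In particular, the stage ends almost surely, and $B_t\le(1-\eta)\xi_{t-1}+\tau_t\le\xi_t$.

Finally, there are $\tilde O(1/\eta)$ stages of $\tilde O(\chi)$ iterations, and each iteration processes $b$ examples on each machine. Since $1/\eta\le\sqrt{2(\kappa+\lambda)/\lambda}$, the bound on the total computation follows. ■

### 8.3 Proof of Corollary 5

**Proof** Each $\hat\phi_i$ is $(1/\gamma)$-smooth. The domain of $\phi_i^*$ lies in the ball of radius $L$, so $0\le\phi_i-\hat\phi_i\le\gamma L^2/2=\epsilon/2$. The smoothed objective $\hat P$ thus satisfies $\hat P\le P\le\hat P+n\epsilon/2$. Hence $P(w)-P^*\le\hat P(w)-\min\hat P+n\epsilon/2$, and it remains to apply Theorem 3 to $\hat P$. ■

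## 9. Conclusions

We have proved the accelerated guarantee for Acc-DADM from the Fenchel–Young inequality and the basic properties of strong convexity. One potential shows that the discounted sum $B_t$ of the duality gaps controls both the primal error and the next dual warm start. This reduces the interaction of the two loops to a scalar recursion and lowers the inner iteration bound. The outer argument uses only that each stage returns the minimizer of a strongly convex lower model and hands that model to the next stage, so it also applies to other inner solvers with this property.
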